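# Optimal Search in Partial Orders by Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linial and Saks proved in 1985 that an unknown ideal of a poset with $N$ ideals can be identified with $O(\log N)$ membership queries, which is optimal. Their strategy needs the marginals of a log-supermodular distribution, and efficient versions have been known only for special posets. We give a randomized polynomial-time algorithm for every poset. It is always correct, and with high probability it asks at most $5\log_2N$ queries on every ideal. It replaces the marginals by a variational bound that controls the Rényi divergence of infinite order and is evaluated by minimum cuts. The same bound gives a polynomial-time algorithm for online isotonic regression whose regret is minimax optimal, up to a universal constant, on every poset. We also sort posets of width $w$ in deterministic polynomial time with the optimal $O(n(w+\log n))$ comparisons.

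## 1. Introduction

Binary search is optimal because each question discards a constant fraction of the possible answers. When there are exponentially many answers, finding such a question becomes an inference problem, and an optimal strategy may be too expensive to compute.

We study this difficulty for a known poset $P$ with $n\ge1$ elements. An *ideal* is a downward closed subset of $P$. One ideal is hidden, and we may ask whether it contains a given element. For example, suppose that a table stores an order-preserving function $g:P\to\mathbb R$ and we are looking for the value $\alpha$. Reading an entry tells us whether it belongs to the ideal $\{x:g(x)<\alpha\}$. If $P$ has $N$ ideals, then $\log_2N$ queries are necessary. The question is whether a polynomial-time algorithm can manage with $O(\log N)$.

**Related work.** Linial and Saks (1985a,b) showed that about $3.73\log_2N$ queries suffice. They repeatedly query a *central* element, meaning one that splits the ideals in a bounded ratio. Faigle, Lovász, Schrader and Turán (1986) asked how to attain a bound of this order efficiently. They did so for series-parallel and interval orders, and gave indications that the general case might be hard. Steiner (1987) treated two-dimensional orders. Dubhashi et al. (1993) showed that generating central elements leads to approximate counting of ideals. That problem is equivalent to #BIS (Dyer et al., 2004), which has a recent subexponential algorithm (Liu and Yin, 2026) but no known polynomial one.

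For general posets of width $w$, the best published polynomial-time guarantee we know is $O(w\log(2n/w))$ queries; see Amarilli et al. (2014) and Tao (2018). It can exceed the optimum by a factor of order $\log n$. The analogous gap for sorting under partial information was closed by Kahn and Kim (1995), who used graph entropy in place of the number of linear extensions.

Our divergence viewpoint comes from Djolonga and Krause (2015). They showed that their L-Field bound on a log-supermodular partition function reduces to the minimum norm problem of submodular minimization. They also showed that optimizing the bound minimizes the Rényi divergence of infinite order. A tractable bound thus supplies a distribution that gives enough mass to *every* configuration, which is what worst-case search requires.

The bound we use is of perturb-and-MAP type (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012). Its two basic inequalities are known in substance. Lemma 1 is the self-reducibility argument of Hazan, Maji and Jaakkola (2013). The moment estimate in Theorem 2 parallels that of Barvinok and Samorodnitsky (2007) for families of small sets. We add a choice of coordinates in which the bound is tight and can guide membership queries, and a curvature estimate that makes it usable for regression.

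**Our contributions.** First, we solve the algorithmic Linial–Saks problem with a randomized algorithm, and extend the solution to arbitrary log-supermodular priors. Second, we use the same reduction to sort posets with optimally many comparisons in polynomial time. Third, we determine the minimax regret of online isotonic regression on every poset, up to a constant factor, and attain it in polynomial time. Proofs are in the appendix.

## 2. Background: Ideals and log-supermodular models

Let $\mathcal L$ be the set of ideals of $P$, so that $N=|\mathcal L|$. A function $F:\mathcal L\to\mathbb Q$ is *submodular* if
$$F(I)+F(J)\ge F(I\cup J)+F(I\cap J).$$
It defines the *log-supermodular* distribution $\mu(I)=e^{-F(I)}/Z$. The uniform distribution is the case $F=0$. We access $F$ through a value oracle, and running times may depend polynomially on the bit length of its values and of the numerical parameters.

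**Chains and heights.** The *width* $w$ is the largest size of an antichain. Different subsets of an antichain generate different ideals, so
$$w\le\log_2N. \tag{1}$$
By Dilworth's theorem, $P$ can be partitioned into chains $C_1,\dots,C_w$, and bipartite matching finds such a partition (Fulkerson, 1956). An ideal meets each chain in an initial segment. It is therefore determined by its *heights* $h_v(I)=|I\cap C_v|$. Querying the $a$-th element of $C_v$ tests whether $h_v(I)\ge a$.

**MAP estimation.** A *state* is a nonempty set consisting of all ideals consistent with some membership answers. It has the form $\{I\in\mathcal L:A\subseteq I\subseteq B\}$ for ideals $A\subseteq B$. Hence there are at most $3^n$ states, and each is a copy of the set of ideals of $B\setminus A$.

A submodular function can be minimized over a state in polynomial time (Grötschel et al., 1988). If the function is *modular*, that is, a constant plus a sum of element weights, one minimum cut suffices (Picard, 1976).

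**Central elements.** We need the following theorem only for lower bounds.

**Theorem 1** (Linial and Saks, 1985b). *Every nonempty finite poset has an element for which the fraction of ideals containing it lies in $[\delta_0,1-\delta_0]$, where $\delta_0=(3-\log_25)/4>1/6$.*

## 3. Variational bounds as averaged MAP values

Consider first a submodular $F$ on all subsets of a ground set, with $F(\emptyset)=0$. Djolonga and Krause (2015) proved that the optimal L-Field bound is
$$\ln Z\le\sum_i\ln(1+e^{-s_i^*}),$$
where $s^*$ is the minimum norm point of the base polytope. This point satisfies $\max_A[\xi|A|-F(A)]=\sum_i(\xi-s_i^*)_+$ for every real $\xi$ (Fujishige, 2005). Averaging over a standard logistic variable $\xi$ gives
$$\sum_i\ln(1+e^{-s_i^*})=\mathbb E\max_A\,[\xi|A|-F(A)].$$
So L-Field is an average of MAP values under a random modular tilt; compare Shpakova and Bach (2016).

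For the uniform distribution on ideals, this shared tilt gives $n\ln2$ whatever the poset. Independent logistic tilts on the elements are also too loose. On a single chain they give the expected maximum of a random walk, which has order $\sqrt n$, whereas $\ln N=\ln(n+1)$. The tilt has to be adapted to the order.

## 4. Tilting along chains gives a tight bound

Any function of one height is modular on $\mathcal L$. We can therefore perturb the heights freely and still solve the MAP problem.

**Definition 1.** Let $\gamma_v(a)$, for $1\le v\le w$ and $0\le a\le|C_v|$, be independent Gumbel variables of unit scale and mean zero. For $G:\mathcal L\to\mathbb R$ and nonempty $\mathcal S\subseteq\mathcal L$, put
$$\gamma(I)=\sum_{v=1}^w\gamma_v(h_v(I)),\qquad \Phi_G(\mathcal S)=\mathbb E\max_{I\in\mathcal S}\,[\gamma(I)-G(I)].$$

The function $\gamma$ is modular, with weight $\gamma_v(a)-\gamma_v(a-1)$ on the $a$-th element of $C_v$. Note also that $\Phi_G(\{I\})=-G(I)$. Splitting a set along one height cannot increase the total of $e^{\Phi_G}$.

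**Lemma 1.** *Let $\mathcal S_1,\dots,\mathcal S_r$ be a partition of $\mathcal S$ into nonempty sets on which some height $h_v$ takes disjoint sets of values. Then $\sum_je^{\Phi_G(\mathcal S_j)}\le e^{\Phi_G(\mathcal S)}$.*

Each ideal involves only $w$ of the noise variables. Together with (1), this makes the bound tight.

**Theorem 2.** *For $0<\varepsilon\le1$,*
$$\Phi_{(1+\varepsilon)F}(\mathcal L)\le(1+\varepsilon)\ln Z+w\left(0.568+\ln\tfrac1\varepsilon\right).$$
*Moreover, $\ln N\le\Phi_0(\mathcal L)\le2.82\ln N$.*

One sample, drawn in advance, serves all states.

**Lemma 2.** *Let $G$ be submodular and $\alpha,\delta\in(0,1)$. A sample of $\mathrm{poly}(n,1/\alpha,\log(1/\delta))$ noise vectors defines estimates $\widehat\Phi(\mathcal S)$, each computable in polynomial time. With probability at least $1-\delta$, they satisfy $|\widehat\Phi(\mathcal S)-\Phi_G(\mathcal S)|\le\alpha$ for all states $\mathcal S$.*

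## 5. From divergence bounds to search strategies

The Rényi divergence of infinite order, measured in bits, is $D_\infty(\mu\|Q)=\max_I\log_2(\mu(I)/Q(I))$. We need a distribution $Q$ with small divergence that we can also compute with. We identify ideals with their height vectors.

**Definition 2.** A distribution $Q$ on $\prod_v\{0,\dots,|C_v|\}$ is *sequential* if its conditionals $Q(h_v\mid h_1,\dots,h_{v-1})$ are rational and computable in polynomial time.

**Theorem 3.** *Let $\mu$ be log-supermodular and let $\varepsilon\in(0,1]$ be rational. In randomized time $\mathrm{poly}(n,\log(1/\delta))$ one can construct a sequential distribution $Q$ with support $\mathcal L$ such that, with probability at least $1-\delta$,*
$$\log_2\frac1{Q(I)}\le(1+\varepsilon)\log_2\frac1{\mu(I)}+w\left(1+\log_2\tfrac1\varepsilon\right)\quad\text{for all }I\in\mathcal L.$$

For uniform $\mu$, this says that $D_\infty(\mu\|Q)\le\varepsilon\log_2N+w(1+\log_2(1/\varepsilon))$. The alphabetic codes of Gilbert and Moore (1959) convert such a bound into queries.

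**Lemma 3.** *Given a sequential $Q$, a deterministic polynomial-time algorithm identifies every ideal $I$ with $Q(I)>0$ in at most $\log_2(1/Q(I))+2w$ queries.*

Theorem 3 and Lemma 3 together prove our main result.

**Theorem 4.** *For every poset, log-supermodular $\mu$ and rational $\varepsilon\in(0,1]$, a randomized algorithm identifies the hidden ideal in time $\mathrm{poly}(n,\log(1/\delta))$. Its answer is always correct. All its random choices precede the first query. With probability at least $1-\delta$, the resulting strategy uses at most*
$$(1+\varepsilon)\log_2\frac1{\mu(I)}+w\left(3+\log_2\tfrac1\varepsilon\right)$$
*queries on $I$, simultaneously for all ideals $I$.*

**Corollary 1.** *With the same guarantees, $5\log_2N$ queries identify an ideal. The same number of evaluations decides whether an order-preserving $g:P\to\mathbb R$ takes a given value $\alpha$.*

The bound holds against an adaptive adversary who sees the random choices. When $w=o(\log N)$, the leading constant can be made arbitrarily close to one. An additive term of order $w$ is unavoidable. Indeed, place one antichain of size $w$ entirely above another. Then $\log_2N<w+1$, but all $2w$ elements must be queried to certify that the ideal is the lower antichain.

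**Sorting.** Suppose now that the poset itself is unknown, and a comparison reveals the relation between two elements. This problem goes back to Faigle and Turán (1988). Daskalakis et al. (2011) proved that $\Theta(n(w+\log n))$ comparisons are necessary and sufficient. Their optimal algorithm counts extensions of posets, and their efficient algorithm uses $O(wn\log(2n/w))$ comparisons. Applying Lemma 3 to a mixture of completely factorized distributions closes this gap.

**Theorem 5.** *A deterministic polynomial-time algorithm sorts every poset of size $n$ and width $w$ with at most $2n(\log_2n+10w)$ comparisons.*

## 6. Online prediction on partial orders

We next let an adversary choose the elements.

**Classification.** The learner predicts whether each presented element lies in the hidden ideal, and is then told the answer. Herbster et al. (2015) approached this task through path covers, in their work on the Ising model at zero temperature. We run the halving algorithm with $e^{\Phi_0}$ in place of the number of consistent ideals.

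**Corollary 2.** *A polynomial-time learner makes at most $3\log_2N$ mistakes on every sequence, with probability at least $1-\delta$. Every learner can be forced to make at least $\frac12\log_6N$ mistakes in expectation.*

**Isotonic regression.** The learner knows $P$ and a horizon $T$. In round $t$ it receives $x_t\in P$, predicts $\hat y_t\in[0,1]$, and observes $y_t\in[0,1]$. Points may repeat. Its regret is
$$\sum_{t=1}^T(\hat y_t-y_t)^2-\min_f\sum_{t=1}^T(f(x_t)-y_t)^2,$$
where $f:P\to[0,1]$ ranges over order-preserving functions.

Kotłowski, Koolen and Malek (2016) obtained regret $O(T^{1/3}\log^{2/3}T)$ on a chain of $T$ points and raised the extension to partial orders. They run exponential weights over discretized functions, which on a general poset requires counting ideals. Rakhlin and Sridharan (2014) give regret bounds for general function classes, but no efficient algorithm for this one.

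Let $N_K$ count the order-preserving maps $f:P\to\{0,1/K,\dots,1\}$. These maps correspond to the ideals
$$I_f=\{(x,k):f(x)\ge k/K\}$$
of $P_K=P^{\mathrm{op}}\times\{1,\dots,K\}$. Define
$$\rho(P,T)=\min\Big\{T,\ \inf_{K\ge1}\big(\ln N_K+T/K^2\big)\Big\}.$$

Our learner is an averaged version of following the perturbed leader (Kalai and Vempala, 2005). It takes the noise $\gamma$ from a minimum chain partition of $P_K$, and in round $t$ it does the following.

1. Draw $T^2$ fresh noise vectors.
2. For each, maximize $\gamma(I_f)-\frac16\sum_{s<t}(f(x_s)-y_s)^2$ by a minimum cut.
3. Predict the average of the resulting values $f(x_t)$.

As in Abernethy et al. (2014), the analysis goes through the Hessian of the smoothed maximum. We need the following entrywise estimate.

**Lemma 4.** *For any poset and element weights $\theta$, let $\Psi(\theta)=\mathbb E\max_I[\gamma(I)+\sum_{e\in I}\theta_e]$. Let $p_e$ be the probability that the maximizer contains $e$, and put $u_e=p_e(1-p_e)$. Then $\Psi$ is smooth, $\nabla\Psi=p$, and*
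$$|\partial_e\partial_{e'}\Psi|\le\min(u_e,u_{e'})\quad\text{for all }e,e'.$$

**Theorem 6.** *The learner above has expected regret at most $17\ln N_K+T/(4K^2)+1$. In time $\mathrm{poly}(n,T)$ it can choose $K$ and achieve expected regret $O(\rho(P,T))$. Conversely, for every $P$ and $T$, every learner has expected regret at least $\rho(P,T)/1008$ on some sequence.*

The upper bound also applies when each point is presented once. The lower bound uses repeated points, and we do not claim optimality for that restricted protocol.

## 7. Conclusion

Optimal search in a poset does not require accurate marginals. A variational bound that is tight on the logarithmic scale, and that behaves well under conditioning, is enough. A Dilworth partition provides such a bound, and with it efficient algorithms for search, classification and isotonic regression. Our sorting algorithm is deterministic, but the search algorithm is randomized, and its derandomization remains open.

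## References

- Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.
- Amarilli, A., Amsterdamer, Y., and Milo, T. On the complexity of mining itemsets from the crowd using taxonomies. *ICDT*, 2014.
- Barvinok, A. and Samorodnitsky, A. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 2007.
- Daskalakis, C., Karp, R., Mossel, E., Riesenfeld, S., and Verbin, E. Sorting and selection in posets. *SIAM J. Comput.*, 2011.
- Djolonga, J. and Krause, A. Scalable variational inference in log-supermodular models. *ICML*, 2015.
- Dubhashi, D., Mehlhorn, K., Ranjan, D., and Thiel, C. Searching, sorting and randomised algorithms for central elements and ideal counting in posets. *FSTTCS*, 1993.
- Dyer, M., Goldberg, L. A., Greenhill, C., and Jerrum, M. The relative complexity of approximate counting problems. *Algorithmica*, 2004.
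- Faigle, U., Lovász, L., Schrader, R., and Turán, G. Searching in trees, series-parallel and interval orders. *SIAM J. Comput.*, 1986.
- Faigle, U. and Turán, G. Sorting and recognition problems for ordered sets. *SIAM J. Comput.*, 1988.
- Fujishige, S. *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.
- Fulkerson, D. R. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. AMS*, 1956.
- Gilbert, E. N. and Moore, E. F. Variable-length binary encodings. *Bell System Tech. J.*, 1959.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Hazan, T. and Jaakkola, T. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
- Hazan, T., Maji, S., and Jaakkola, T. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. *NIPS*, 2013.
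- Herbster, M., Pasteris, S., and Ghosh, S. Online prediction at the limit of zero temperature. *NIPS*, 2015.
- Kahn, J. and Kim, J. H. Entropy and sorting. *J. Comput. Syst. Sci.*, 1995.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- Kotłowski, W., Koolen, W., and Malek, A. Online isotonic regression. *COLT*, 2016.
- Linial, N. and Saks, M. Searching ordered structures. *J. Algorithms*, 1985a.
- Linial, N. and Saks, M. Every poset has a central element. *J. Combin. Theory A*, 1985b.
- Liu, J. and Yin, Y. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.
- Papandreou, G. and Yuille, A. Perturb-and-MAP random fields. *ICCV*, 2011.
- Picard, J.-C. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.
- Rakhlin, A. and Sridharan, K. Online non-parametric regression. *COLT*, 2014.
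- Shpakova, T. and Bach, F. Parameter learning for log-supermodular distributions. *NIPS*, 2016.
- Steiner, G. Searching in 2-dimensional partial orders. *J. Algorithms*, 1987.
- Tao, Y. Entity matching with active monotone classification. *PODS*, 2018.

## A. Proofs for Sections 4 and 5

### A.1. The variational bound

Let $c=0.5772\ldots$ be Euler's constant. A mean-zero Gumbel variable has distribution function $\exp(-e^{-t-c})$. We use three standard facts about independent copies $\gamma_a$ and real numbers $m_a$:

- $\mathbb E\max_a(m_a+\gamma_a)=\ln\sum_ae^{m_a}$.
- The maximizing index is $a$ with probability proportional to $e^{m_a}$.
- $\mathbb Ee^{\lambda\gamma_a}=\Gamma(1-\lambda)e^{-\lambda c}$ for $\lambda<1$.

**Proof of Lemma 1.** For each $a\in h_v(\mathcal S)$, let
$$m_a=\max_{I\in\mathcal S:\,h_v(I)=a}\Big[\sum_{v'\ne v}\gamma_{v'}(h_{v'}(I))-G(I)\Big].$$
These variables are independent of $\gamma_v$. Put $Y_j=\ln\sum_{a\in h_v(\mathcal S_j)}e^{m_a}$. Integrating over $\gamma_v$ gives
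$$\Phi_G(\mathcal S_j)=\mathbb EY_j,\qquad \Phi_G(\mathcal S)=\mathbb E\ln\sum_je^{Y_j}.$$
The log-sum-exp function is convex, so Jensen's inequality proves the claim. ∎

**Proof of Theorem 2.** Put $\lambda=1/(1+\varepsilon)$. Jensen's inequality, followed by bounding a maximum by a sum, gives
$$\lambda\,\Phi_{(1+\varepsilon)F}(\mathcal L)\le\ln\sum_Ie^{-F(I)}\,\mathbb Ee^{\lambda\gamma(I)}=\ln Z+w\big(\ln\Gamma(1-\lambda)-\lambda c\big).$$
Let $z=1-\lambda\le1/2$. Log-convexity of $\Gamma$ on $[1,3/2]$ gives $\ln\Gamma(1+z)\le z\ln(\pi/4)$. Since $\Gamma(z)=\Gamma(1+z)/z$,
$$\frac{\ln\Gamma(z)}\lambda\le\ln\frac1\varepsilon+\Big[(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\ln\varepsilon+\varepsilon\ln\frac\pi4\Big].$$
The bracket has derivative $\ln(1+1/\varepsilon)+\ln(\pi/4)>0$ on $(0,1]$, and it equals $\ln\pi$ at $\varepsilon=1$. As $\ln\pi-c<0.568$, the first claim follows.

Now take $F=0$ and $\varepsilon=1$. By (1),
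$$\Phi_0(\mathcal L)\le(2+0.568/\ln2)\ln N\le2.82\ln N.$$
Applying Lemma 1 to $h_1,\dots,h_w$ in turn splits $\mathcal L$ into singletons, and shows that $e^{\Phi_0(\mathcal L)}\ge N$. ∎

**Proof of Lemma 2.** Fix a state $\mathcal S$. The random maximum in Definition 1 differs from the constant $\max_{\mathcal S}(-G)$ by at most $\sum_{v,a}|\gamma_v(a)|$. This sum has at most $2n$ terms, so the maximum has variance $O(n^2)$.

The median-of-means estimator with $O(n^2\alpha^{-2}\log(3^n/\delta))$ samples therefore has error at most $\alpha/2$, except with probability $\delta3^{-n}/2$. Take a union bound over the states.

Computing each noise variable to precision $\alpha/(2n)$ changes every estimate by at most $\alpha/2$. Polynomially many random bits give this precision for the whole sample, except with probability $\delta/2$. Each sampled maximum is one submodular minimization over a state. ∎

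### A.2. Searching

**Proof of Theorem 3.** Let $G=(1+\varepsilon)F$, and apply Lemma 2 with $\alpha=1/20$. Suppose that $h_1,\dots,h_{v-1}$ have been fixed, leaving the state $\mathcal S$. Let $\mathcal S_a$ be the nonempty parts obtained by fixing $h_v=a$. These are again states.

Define the next conditional of $Q$ to be a rational distribution $q$ on these values of $a$ with
$$q(a)\ge0.99\,\frac{e^{\widehat\Phi(\mathcal S_a)}}{\sum_be^{\widehat\Phi(\mathcal S_b)}}.$$
One can obtain $q$ in polynomial time by mixing the displayed ratios with a small uniform component and rounding. The resulting $Q$ is sequential and has support $\mathcal L$.

If all estimates are accurate, Lemma 1 gives
$$q(a)\ge0.99\,e^{-0.1}\,e^{\Phi_G(\mathcal S_a)-\Phi_G(\mathcal S)}.$$
Multiply these inequalities along the heights of $I$. The last state is $\{I\}$, so
$$\ln\frac1{Q(I)}\le\Phi_G(\mathcal L)+G(I)+0.111\,w.$$
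Now use Theorem 2, the identity $F(I)+\ln Z=\ln(1/\mu(I))$, and $0.568+0.111<\ln2$. ∎

**Proof of Lemma 3.** We determine the heights in order. Let $q$ be the conditional law of $h_v$ given the heights already found. To each $a$ in its support assign the point
$$t_a=\sum_{b<a}q(b)+q(a)/2.$$
Locate $t_{h_v(I)}$ by bisecting $[0,1)$ until only one assigned point remains. Since $t_a$ increases with $a$, each step is a threshold test on $h_v$ and costs at most one query.

Every other assigned point is more than $q(a)/2$ away from $t_a$. So $\lceil\log_2(1/q(a))\rceil+1$ steps suffice when $h_v(I)=a$. Summing over the chains proves the bound. ∎

**Proof of Corollary 1.** Theorem 4 with $F=0$ and $\varepsilon=1$ gives $2\log_2N+3w$ queries, which is at most $5\log_2N$ by (1).

For the second claim, search for $I=\{g<\alpha\}$. If $g$ takes the value $\alpha$, it does so at a minimal element of $P\setminus I$. The strategy evaluates $g$ at every such minimal element $x$, since otherwise it could not distinguish $I$ from the ideal $I\cup\{x\}$. ∎

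### A.3. Sorting

**Proof of Theorem 5.** Insert the elements one at a time. When $x$ arrives, let $P'\neq\emptyset$ be the known poset on the earlier elements, and compute a minimum chain partition of $P'$. We first find the ideal $I=\{z\in P':z<x\}$.

For $y\in P'$, let $J_y=\{z\in P':z<y\}$, and set
$$Q(h)\propto\sum_{y\in P'}\prod_v\big(1+|h_v-h_v(J_y)|\big)^{-2}.$$
This is an explicit mixture of at most $n$ product distributions, so it is sequential. Its normalizer is at most $n3^w$, because $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$.

Put $\Delta_x=\min_y|I\triangle J_y|$, and note that $|I\triangle J_y|=\sum_v|h_v(I)-h_v(J_y)|$. By Lemma 3 and the AM–GM inequality, finding $I$ costs at most
$$\log_2n+4w+2w\log_2(1+\Delta_x/w)\tag{2}$$
comparisons.

For the analysis, fix a partition of the whole poset into $w$ chains, and let $r(x)$ count all elements below $x$. Suppose that $y$ arrived before $x$ and lies in the same chain. Their strict down-sets are nested, so $\Delta_x\le|r(x)-r(y)|$.

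Hence, for $1\le d\le n$, the elements of one chain with $\Delta_x\ge d$ have values of $r$ at least $d$ apart. There are at most $n/d+1\le2n/d$ of them. Over all chains, the $i$-th largest $\Delta_x$ is therefore at most $2wn/i$. It follows that
$$\sum_x\log_2(1+\Delta_x/w)\le\sum_{i=1}^n\log_2(1+2n/i)=\log_2\binom{3n}{n}\le3n.$$
Summing (2) gives at most $n(\log_2n+10w)$ comparisons. The same procedure in the reversed order finds the elements above each $x$, which doubles the bound. ∎

## B. Proofs for Section 6

### B.1. Classification

**Proof of Corollary 2.** Apply Lemma 2 with $G=0$ and $\alpha=1/50$. A presented element splits the current state $\mathcal S$ according to one height. If only one answer is possible, predict it. Otherwise predict the part with the larger estimate.

After a mistake, the surviving part $\mathcal S'$ has a value of $\Phi_0$ at most $2\alpha$ above that of the other part. Lemma 1 then gives
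$$(1+e^{-2\alpha})\,e^{\Phi_0(\mathcal S')}\le e^{\Phi_0(\mathcal S)}.$$
So $\Phi_0$ falls by at least $\ln2-\alpha$. It never increases and is never negative. By Theorem 2, the number of mistakes is at most $2.82\ln N/(\ln2-\alpha)\le3\log_2N$.

For the lower bound, present a central element of the current state and answer by a fair coin. By Theorem 1 this can continue for at least $\log_6N$ rounds, and each prediction is wrong with probability $1/2$. ∎

### B.2. Curvature

**Proof of Lemma 4.** Adding the weights $\theta$ shifts $\gamma_v(a)$ by the sum of $\theta$ over the first $a$ elements of $C_v$. Thus $\Psi$ is the convolution of a Lipschitz function with a Schwartz density, composed with a linear map, and so it is smooth. The maximizer is almost surely unique, and dominated convergence gives $\nabla\Psi=p$.

Let $e\in C_v$ and condition on the noise of the other chains. By the second Gumbel fact, the maximizer contains $e$ with conditional probability $\sigma=1/(1+\exp(-\theta_e-B))$, where $B$ does not depend on $\theta_e$. By concavity,
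$$\partial_ep_e=\mathbb E[\sigma(1-\sigma)]\le u_e.$$

Next, fix all the noise and increase $\theta_e$. The best ideal containing $e$ stays the same, and so does the best ideal avoiding $e$. The overall maximizer can therefore change only when $e$ enters it. Taking probabilities and differentiating gives $|\partial_ep_{e'}|\le\partial_ep_e\le u_e$. The Hessian is symmetric, so the same entry is also bounded by $u_{e'}$. ∎

The lemma implies $|\partial_{e'}u_e|\le u_e$, and hence $u_e(\theta+d)\le\exp(\|d\|_1)\,u_e(\theta)$. Taylor's theorem now yields
$$\Psi(\theta+d)\le\Psi(\theta)+\langle p,d\rangle+\tfrac12\exp(\|d\|_1)\sum_{e,e'}|d_e||d_{e'}|\min(u_e,u_{e'}),\tag{3}$$
with $p$ and $u$ evaluated at $\theta$.

### B.3. The upper bound in Theorem 6

We work on $P_K$ and put $\eta=1/6$. Let $\ell_t$ be the vector supported on the elements $(x_t,k)$, with entries
$$\ell_t(x_t,k)=(k/K-y_t)^2-((k-1)/K-y_t)^2.$$
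Then $|\ell_t(x_t,k)|\le2/K$ and $\sum_{e\in I_f}\ell_t(e)=(f(x_t)-y_t)^2-y_t^2$. In particular, the learner's objective is modular. Up to a constant, it is the objective of Lemma 4 at $\theta_t=-\eta\sum_{s<t}\ell_s$.

Let $Y=f(x_t)$ for the random maximizer $f$, and let $m_t$ and $V_t$ be its mean and variance. Write $p_k=\Pr(Y\ge k/K)$ and $u_k=p_k(1-p_k)$. Then
$$\langle p,\ell_t\rangle=(m_t-y_t)^2+V_t-y_t^2.$$

The variance also controls the second-order term in (3). Define $Y(s)=K^{-1}|\{k:p_k>s\}|$, which has the law of $Y$ when $s$ is uniform on $(0,1)$. If $u_k>s$, then $s<p_k<1-s$. Consequently,
$$\sum_{k,l}\min(u_k,u_l)=\int_0^{1/2}|\{k:u_k>s\}|^2\,ds\le K^2\int_0^{1/2}\big(Y(s)-Y(1-s)\big)^2ds\le2K^2V_t.$$
The last step uses $(a-b)^2\le2(a-m_t)^2+2(b-m_t)^2$.

Apply (3) with $d=-\eta\ell_t$, for which $\|d\|_1\le2\eta$. This gives
$$\Psi(\theta_{t+1})-\Psi(\theta_t)\le-\eta\big[(m_t-y_t)^2-y_t^2\big]-\eta V_t\big(1-4\eta e^{2\eta}\big).$$
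Since $4\eta e^{2\eta}<1$, we may drop the last term. The noise has mean zero, so $\Psi(\theta_{T+1})\ge\sum_{e\in I_f}\theta_{T+1}(e)$ for every order-preserving grid-valued $f$. Summing over $t$ and using Theorem 2, we obtain
$$\sum_t(m_t-y_t)^2-\sum_t(f(x_t)-y_t)^2\le6\Psi(0)\le17\ln N_K.$$
This holds for every data sequence.

For an arbitrary order-preserving $f:P\to[0,1]$, let $U$ be uniform on $[0,1)$. The function $\lfloor Kf+U\rfloor/K$ is order-preserving and grid-valued. At each point it has mean $f$ and variance at most $1/(4K^2)$. Restricting to the grid therefore costs at most $T/(4K^2)$.

The empirical prediction satisfies $\mathbb E|\hat y_t-m_t|\le1/(2T)$. The loss is $2$-Lipschitz, so sampling adds at most $1$ to the expected regret. This proves the first claim.

It remains to choose $K$. Since $N_K$ is nondecreasing, restricting to $K\le\lceil\sqrt T\rceil$ raises the infimum in $\rho$ by at most $1$. For each such $K$, estimate $\Phi_0$ on $P_K$ to within $1/2$, with total failure probability at most $1/(2T)$. Choose the $K$ that minimizes the estimate plus $T/K^2$. By Theorem 2, on success this choice minimizes $\ln N_K+T/K^2$ up to a constant factor and an additive constant. The regret never exceeds $T$, and $\rho\ge\ln2$, so the expected regret is $O(\rho)$. ∎

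### B.4. The lower bound in Theorem 6

Fix $K$, and put $D=\min(T,\lceil\log_6N_K\rceil)$ and $r=\lfloor T/D\rfloor$. Build a complete binary tree of states of $P_K$, of depth $D$, by splitting each state at a central element. This is possible because a state at depth $j<D$ contains at least $N_K6^{-j}>1$ ideals. For each leaf $b\in\{0,1\}^D$, choose a function $f_b$ in its state, and put $g_b=1/4+f_b/2$.

The adversary draws $b$ uniformly and plays $D$ phases. Let $(z_j,k_j)$ be the splitting element at the node $(b_1,\dots,b_{j-1})$. In phase $j$, the adversary presents $z_j$ for $r$ rounds, with independent Bernoulli labels of mean $g_b(z_j)$. It then reveals $b_j$, which can only help the learner. Any remaining rounds use a fixed point, again with label mean given by $g_b$.

Let $\mathcal H_t$ be the adversary's transcript just before the label $y_t$. Comparing the learner with $g_b$, its expected regret is at least
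$$\sum_t\mathbb E\big(\hat y_t-g_b(x_t)\big)^2\ \ge\ R:=\sum_{t\le rD}\mathbb E\operatorname{Var}\big(g_b(x_t)\mid\mathcal H_t\big).$$

Let $\mathcal G_j$ be the transcript just before $b_j$ is revealed. The whole transcript determines $b$. The chain rule for mutual information, in nats, therefore gives
$$D\ln2=\sum_{t\le rD}\mathrm I(b;y_t\mid\mathcal H_t)+\sum_{j=1}^D\mathrm H(b_j\mid\mathcal G_j).\tag{4}$$

For Bernoulli laws, $\mathrm{KL}(a\|a')\le(a-a')^2/(a'(1-a'))$. All label means lie in $[1/4,3/4]$, so the first sum in (4) is at most $16R/3$.

For the second sum, let $\beta_j=\Pr(b_j=1\mid\mathcal G_j)$. Given $\mathcal G_j$, the possible values of $g_b(z_j)$ under $b_j=0$ and under $b_j=1$ lie on opposite sides of a gap of length $1/(2K)$. Hence
$$\operatorname{Var}\big(g_b(z_j)\mid\mathcal G_j\big)\ge\frac{\beta_j(1-\beta_j)}{4K^2}.$$
Further conditioning cannot increase an expected conditional variance, so
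$$R\ge\frac r{4K^2}\sum_j\mathbb E\,\beta_j(1-\beta_j).$$
The binary entropy of $\beta$ is at most its cross-entropy against $1/5$ or against $4/5$. It is therefore at most
$$\ln(5/4)+\min(\beta,1-\beta)\ln4\le\ln(5/4)+3\beta(1-\beta).$$

Substituting these bounds into (4) and using $r\ge T/(2D)$, we find
$$\ln\frac85\le R\left(\frac{16}{3D}+\frac{24K^2}T\right).$$
It follows that
$$R\ge\tfrac1{63}\min(D,\,T/K^2)\ge\tfrac1{126}\min(\ln N_K,\,T/K^2).\tag{5}$$

If $\ln N_1\ge T$, then (5) with $K=1$ gives $R\ge T/126\ge\rho/126$. Otherwise, let $K$ be the largest power of two with $\ln N_K<T/K^2$. Then $\rho\le2T/K^2$, and (5) applied to $2K$ gives $R\ge T/(504K^2)\ge\rho/1008$. The adversary ignores the predictions, so some fixed sequence forces at least this expected regret. ∎
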